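\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{The optimal Lasso error under dithered $Q$-level quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
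\maketitle

\begin{abstract}
We determine how accurately the Lasso can recover a signal from $M$ Gaussian measurements under the best memoryless scalar quantizer with $Q$ output values. The cells and the dither are arbitrary, and the Lasso does not see the dither. For convex constraints of effective dimension $d\ge2$, $M\ge Cd$, and a signal norm known to lie in $[1-\delta,1]$, we find the optimal worst-case error up to absolute constants for all $Q$ and $\delta$. For fixed $Q$, fixed $\delta>0$ and large $M/d$, its order is $\sqrt{d/M}$ times the fourth root of the $(Q-1)$-fold iterated logarithm of $M/d$. We also find the leading constant as $d$ and $M/d$ tend to infinity. For one bit, this constant contains an elliptic integral.
\end{abstract}

\section{Introduction}

Let $\bx$ belong to a known set $K\subset\R^N$, let $\bPhi\in\R^{M\times N}$ be a Gaussian matrix, and let $\by$ be obtained by quantizing each entry of $\bPhi\bx$ to one of $Q$ values. The $K$-Lasso estimate $\bx'$ solves
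\begin{equation}\label{lasso}
\text{minimize}\quad\|\bPhi\bx'-\by\|_2\quad\text{subject to}\quad\bx'\in K.
\end{equation}
Plan and Vershynin \cite{PV} showed that $\bx'$ approaches a multiple $\mu\bx$ at the rate $\sqrt{d/M}$, where $d$ is the effective dimension of $K$. Thrampoulidis, Abbasi and Hassibi \cite{TAH} connected the best quantizer for this purpose to the Lloyd--Max quantizer.

Gu, Tu, Shi, Case, Needell and Plan \cite{Gu} proposed designing the quantizer so that $\mu=1$, which makes the Lasso recover $\bx$ itself. Their design needs the exact norm of $\bx$. When the norm is known only to within $\delta$, they bound the error of the Lloyd--Max quantizer, and the bound contains a term $Q^{-2}+\delta$ that persists as $M\to\infty$.

Such a term can be removed by dithering \cite{XJ,DM}. The closest result is due to Thrampoulidis and Rawat \cite{TR}. With a uniform dither and two outputs $\pm T$, they obtain the Lasso error $\sqrt{d/M}\sqrt{\log\max(M,N)}$. With infinitely many levels they obtain $\sqrt{d/M}$, and they leave a general finite number of levels for future work.

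Here we optimize over all memoryless quantizers with $Q$ outputs, dithered or not, and prove matching upper and lower bounds. The upper bounds hold for every closed convex $K$, and the lower bounds already hold for $K=\R^d$. For fixed $Q\ge2$, fixed $\delta>0$ and large $M/d$, the optimal error has order
\[
\sqrt{\frac dM}\ \Big(\underbrace{\log\cdots\log}_{Q-1}\frac Md\Big)^{1/4}.
\]
Theorem \ref{main} gives the order uniformly in $Q$, $\delta$, $d\ge 2$ and $M\ge Cd$. Theorem \ref{sharp} gives the leading constant as $d,M/d\to\infty$. In that limit it also shows that, with outputs $\pm T$, no dither avoids a factor $\sqrt{\log(M/d)}$. The smaller one-bit exponent $1/4$ comes from using the outputs $0$ and $2T$.

Our constructions space the levels like a tower of exponentials. This idea is due to Mayekar and Tyagi \cite{MT}, who used it for gradient compression. The main task is the converse. A good quantizer need not be nearly unbiased at any particular input, because only one number per signal norm is constrained, and the range of norms may be very short. We use analytic continuation to show that this weak constraint still forces a tower. Duality and complex interpolation were used for a related tradeoff between bias and amplitude in population recovery \cite{PSW}.

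The lower bounds concern the estimator \eqref{lasso} with $Q$-valued data. They do not apply to decoders that estimate the norm separately \cite{KSW,SL} or fit the quantization cells \cite{CY}, or to reconstruction values that depend on the dither.

\section{Preliminaries and Model}

\paragraph{Preliminaries}
As in \cite{Gu}, high probability means probability at least $0.99$. Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute. We write $g$ and $\boldsymbol\gamma$ for a standard normal variable and vector, $\|h\|=(\E h(g)^2)^{1/2}$ for a function $h$, and $\clip_T$ for the projection onto $[-T,T]$. The $j$-fold iterates of $\log$ and $\exp$ are $\log^{(j)}$ and $\exp^{(j)}$, and $\log^*t=\min\{j\ge0:\log^{(j)}t\le1\}$.

\begin{defn}
For $\bx\in K$, let $U(K,\bx)$ be the intersection of the tangent cone $\{t\bh:t\ge0,\ \bh\in K-\bx\}$ with the unit ball. The \emph{effective dimension} is $d(K,\bx)=(\E\sup_{\bh\in U(K,\bx)}\langle\boldsymbol\gamma,\bh\rangle)^2$.
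\end{defn}

We use Gordon's theorem \cite{Gordon} in the following form. If $\bPhi$ has independent standard normal entries and $d(K,\bx)\le d$, then with probability at least $1-e^{-8}$, every $\bh$ in the tangent cone satisfies
\begin{equation}\label{gordon}
\|\bPhi\bh\|_2\ge(\sqrt M-\sqrt d-5)\|\bh\|_2 .
\end{equation}

The Hermite polynomials $\He_j/\sqrt{j!}$ form an orthonormal basis for $\|\cdot\|$. Let $\Pi_k$ be the projection onto polynomials of degree at most $k$. The generating function and the identity $\He_j'=j\He_{j-1}$ give
\begin{equation}\label{herm}
\E\He_{2j}(rg)=(2j-1)!!\,(r^2-1)^j,\qquad \E[\He_{2j+1}(rg)g]=r\,(2j+1)!!\,(r^2-1)^j,
\end{equation}
as well as $\|h-\Pi_kh\|\le\|h'\|/\sqrt k$ for Lipschitz $h$.

\paragraph{Model}
Except in Section \ref{robust}, $\bPhi$ has independent standard normal entries. A \emph{$Q$-level quantizer} is a measurable function $f:\R\times[0,1]\to\R$ with at most $Q$ values, called its levels. The observations are
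\[
y_i=f((\bPhi\bx)_i,\xi_i),\qquad i=1,\dots,M,
\]
where the $\xi_i$ are uniform on $[0,1]$ and independent of each other and of $\bPhi$. This includes deterministic quantizers and every distribution of dither.

Let $Q,d\ge2$ be integers, $0\le\delta\le1$, and $R=[1-\delta,1]\setminus\{0\}$. After rescaling, $R$ is the range of norms considered in \cite{Gu}. Put
\begin{equation}\label{Lambda}
n=\frac Md,\qquad \Lambda=1+\frac{\log n}{\log(e/\delta)},\qquad \ell=\log^*\Lambda,
\end{equation}
with $\Lambda=1$ when $\delta=0$. We always assume that $n$ exceeds a large absolute constant.

\begin{defn}
A quantizer \emph{achieves error $\varepsilon$} if, for every $N$, every closed convex $K\subset\R^N$ and every $\bx\in K$ with $\|\bx\|_2\in R$ and $d(K,\bx)\le d$, with high probability all solutions of \eqref{lasso} satisfy $\|\bx'-\bx\|_2\le\varepsilon$. Let $\Err_Q=\Err_Q(M,d,\delta)$ be the infimum of the errors achieved by $Q$-level quantizers.
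\end{defn}

Write $Y_r=f(rg,\xi)$. The mean response of $f$ is $F(\tau)=\E f(\tau,\xi)$, and its odd part is $u(\tau)=(F(\tau)-F(-\tau))/2$. The \emph{bias} depends only on $u$:
\[
b(r)=\E[Y_rg]-r=\E[u(rg)g]-r,\qquad \beta=\sup_{r\in R}|b(r)|.
\]
The restriction $\mu=1$ of \cite{Gu} is the equation $b(1)=0$.

To \emph{round} a function $F$ to levels $m_1<\dots<m_Q$, where $m_1\le F\le m_Q$, we proceed as follows. If $m_j\le F(\tau)\le m_{j+1}$, output $m_{j+1}$ when $F(\tau)>m_j+\xi(m_{j+1}-m_j)$, and output $m_j$ otherwise. The mean response is then $F$. For nondecreasing $F$, this is an ordinary interval quantizer with random thresholds. We will use that
\begin{equation}\label{round}
\E f(\tau,\xi)^2\le m_{j+1}F(\tau)\qquad\text{if }0\le m_j\le F(\tau)\le m_{j+1}.
\end{equation}

\section{Theoretical Results}

\subsection{Recovery error and moments of the quantizer}

We first pass between the Lasso error and the moments of $Y_r$, in both directions. Put $r=\|\bx\|_2$, $\bg=\bPhi\bx/r$ and $\bz=\by-r\bg$, and let $P$ be the projection onto $\bx^\perp$. Conditionally on $(\bg,\bz)$,
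\begin{equation}\label{split}
\bPhi^T\bz\ \overset{d}{=}\ \langle\bz,\bg\rangle\,\bx/r+\|\bz\|_2\,P\boldsymbol\gamma .
\end{equation}
The first lemma follows the argument of \cite{PV}.

\begin{lem}\label{up}
Let $\Delta=\sup_{r\in R}\E[(1+g^2)(Y_r-rg)^2]$.
\begin{enumerate}
\item[(a)] The quantizer achieves error $C(\beta+\sqrt{\Delta/n})$.
\item[(b)] Let $d,n\to\infty$. Suppose that the levels are $O(\sqrt{\log n})$, $\beta\le n^{-1/2}$, $\sup_{r\in R}\E Y_r^2\le W$, $W\to\infty$ and $\Delta=O(W)$. Then the quantizer achieves error $(1+o(1))\sqrt{W/n}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\bh=\bx'-\bx$. Since $K$ is convex, the optimality condition for \eqref{lasso} gives
\begin{equation}\label{opt}
\|\bPhi\bh\|_2^2\le\langle\bPhi^T\bz,\bh\rangle .
\end{equation}
By Jensen's inequality and Gaussian concentration, the supremum of $\langle P\boldsymbol\gamma,\cdot\rangle$ over $U(K,\bx)$ is at most $\sqrt d+4$ with probability at least $1-e^{-8}$. By \eqref{gordon} and \eqref{split}, with probability at least $0.999$,
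\[
\|\bh\|_2\le\frac{|\langle\bz,\bg\rangle|+(\sqrt d+4)\|\bz\|_2}{(\sqrt M-\sqrt d-5)^2}.
\]
Here $\langle\bz,\bg\rangle$ has mean $Mb(r)$ and variance at most $M\Delta$, and $\E\|\bz\|_2^2\le M\Delta$. The inequalities of Chebyshev and Markov give (a).

In case (b), $|\langle\bz,\bg\rangle|/M=o(\sqrt{W/n})$ in probability, and $\|\by\|_2^2/M$ has variance $O(\log^2n/M)=o(1)$. Hence $\|\bz\|_2\le\|\by\|_2+\|\bg\|_2\le(1+o(1))\sqrt{MW}$ with probability tending to one, uniformly in $r$.
\end{proof}

\begin{lem}\label{low}
There is $\alpha=\alpha(M,d)\in[1,C]$, tending to $1$ as $d,n\to\infty$, with the following property. Suppose that a quantizer achieves error $\varepsilon$ for $K=\R^d$, and that $\sigma:=\alpha\varepsilon\sqrt n\le\log n$. Then some quantizer using a subset of its levels satisfies:
\begin{enumerate}
\item[(a)] $\sigma\gtrsim1/(J+1)$, where $J$ is the number of levels in $[-2,2]$;
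\item[(b)] for each $r\in R$, $\PP(\|\by\|_2\le(\sigma+2)\sqrt M)\ge0.9$ and $\E Y_r^2\le4(\sigma+2)^2$;
\item[(c)] $\beta\le n^{-1/2}\log^2n$.
\end{enumerate}
\end{lem}
\begin{proof}
The normal equations are $\bPhi^T\bz=\bPhi^T\bPhi(\bx'-\bx)$. The operator norm of $\bPhi$ is at most $\sqrt M+\sqrt d+4$ with probability at least $1-e^{-8}$. Let $\chi$ be the $0.01$-quantile of $\|P\boldsymbol\gamma\|_2$. Then $\sqrt d\lesssim\chi\le\sqrt d$, and $\chi/\sqrt d\to1$ as $d\to\infty$. Set $\alpha=(\sqrt M+\sqrt d+4)^2\sqrt d/(M\chi)$. The two terms in \eqref{split} are orthogonal, so for each $r\in R$, with probability at least $0.9$,
\begin{equation}\label{good}
\|\bz\|_2\le\sigma\sqrt M,\qquad|\langle\bz,\bg\rangle|\le2M\varepsilon,\qquad\big|\|\bg\|_2^2-M\big|\le10\sqrt M .
\end{equation}
On this event $\|\by\|_2\le B:=(\sigma+2)\sqrt M$. Replace every level of modulus greater than $B$ by a level of least modulus. This leaves $\by$ unchanged on the event \eqref{good}, and now $|Y_r|\le B$.

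For (a), take $r=1$. The points of $[-1,1]$ at distance at least $1/(2J+2)$ from all levels have total length at least $1$, and hence Gaussian measure at least $0.24$. With probability at least $1/2$, at least $M/5$ entries of $\bg$ are such points. Comparing with \eqref{good} gives (a).

For (b), let $S=\E\|\by\|_2^2$. The variance of $\|\by\|_2^2$ is at most $B^2S$. If $S>4B^2$, Chebyshev's inequality would give $\PP(\|\by\|_2\le B)\le4/9$, which is false.

For (c), splitting at $g^2=4\log M$ gives $\E[Y_r^2g^2]\lesssim(\sigma+2)^2\log M$. Thus, with probability at least $1/2$, the average $\langle\by,\bg\rangle/M$ is within $C(\sigma+2)\sqrt{\log M/M}$ of $r+b(r)$. On the event \eqref{good} it is within $2\varepsilon+10/\sqrt M$ of $r$. Since $\log M/M\le\log n/n$, this proves (c).
\end{proof}

\subsection{The optimal error for every number of levels}

The next two lemmas explain the role of $\Lambda$. A response of amplitude about $\sqrt\Lambda$ can have negligible bias. Conversely, a small bias forces about $\Lambda$ Hermite coefficients of $u$ to be close to those of the identity.

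\begin{lem}\label{resp}
If $T^2\ge C\Lambda$, there is an odd Lipschitz function $u$, constant on $[T,\infty)$, such that $|u'-1|\le e^{-T^2/10}$ on $(-T,T)$ and $\beta\le e^{-T^2/20}/n$. In particular, $u$ is nondecreasing and $|u(\tau)|\le\frac32\min(|\tau|,T)$.
\end{lem}
\begin{proof}
Let $k=\lceil\Lambda\rceil$, and let $\mathcal P$ be the space of even polynomials of degree at most $2k$. Mehler's formula gives $\sum_j3^{-j}\He_j(\tau)^2/j!=\sqrt{9/8}\,e^{\tau^2/4}$, so
\begin{equation}\label{mehler}
p(\tau)^2\le2\cdot9^ke^{\tau^2/4}\|p\|^2\qquad(p\in\mathcal P).
\end{equation}
Therefore the positive semidefinite operator $\mathcal Sp=\Pi_{2k}(p\one_{|\tau|>T})$ on $\mathcal P$ has norm $\lesssim9^ke^{-T^2/4}$. Let $p\in\mathcal P$ solve $p-\mathcal Sp=1$, and define $u$ by $u(0)=0$ and $u'=p\one_{|\tau|\le T}$. Applying \eqref{mehler} to $p-1$ gives $|p-1|\le C27^ke^{-T^2/8}\le e^{-T^2/10}$ on $[-T,T]$. Hence $\|u'-1\|\le2e^{-T^2/10}$.

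By construction, $u'-1$ is even and orthogonal to $\mathcal P$. Integration by parts gives $b(r)=r\,\E[u'(rg)-1]$. By \eqref{herm}, the bound $(2j-1)!!\le\sqrt{(2j)!}$ and Cauchy--Schwarz,
\[
|b(r)|\le r\|u'-1\|\Big(\sum_{j>k}(1-r^2)^{2j}\Big)^{1/2}\le\|u'-1\|(1-r^2)^{k+1}\le2e^{-T^2/10}(2\delta)^{k+1}.
\]
Finally, $(\delta/e)^{k+1}\le1/n$ by \eqref{Lambda}, and $2(2e)^{k+1}\le e^{T^2/20}$.
\end{proof}

In the lower bounds we write $Y=Y_1$ and $V=1+\E Y^2$. There we order the levels by modulus, $|m_1|\le\dots\le|m_Q|$, repeating the last one if there are fewer than $Q$.

\begin{lem}\label{tower}
There are absolute constants $\Lambda_0,C_1$ such that the following holds whenever $\Lambda\ge\Lambda_0$, $\beta\le n^{-1/3}$ and $V\le\Lambda^{2/3}$.
\begin{enumerate}
\item[(a)] For some integer $k\asymp\Lambda$ and every odd $h$ with $\|h\|<\infty$,
\[
\big|\E[Yh(g)]-\E[gh(g)]\big|\le\sqrt V\,\big(2^{-k}\|h\|+2\|h-\Pi_kh\|\big).
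\]
If $|h|\le1$ and $h$ is Lipschitz, the right side is $\lesssim(1+\|h'\|)\sqrt{V/\Lambda}$.
\item[(b)] $|m_2|\le4V$.
\item[(c)] With $X_j=C_1(m_j^2+V^2)$, we have $\exp^{(Q-j)}(X_j)>\Lambda$ for $1\le j\le Q$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Expand $v(\tau)=u(\tau)-\tau=\sum_jc_j\He_{2j+1}(\tau)/\sqrt{(2j+1)!}$, and note that $\|v\|\le2\sqrt V$. For $0<r\le1$ the functional $v\mapsto\E[v(rg)g]$ is continuous, so \eqref{herm} gives
\[
\frac{b(r)}r=\sum_{j\ge0}a_j(1-r^2)^j,\qquad |a_j|=|c_j|\prod_{i=1}^j\Big(1+\frac1{2i}\Big)^{1/2}.
\]
In particular $|c_j|\le|a_j|\le2^{j+1}\sqrt V$. Put $\rho=\delta/600$, and let $k$ be the largest integer with $\rho^{2k}\ge n^{-1/3}$. Then $k\asymp\Lambda$. For $0\le t\le\rho$, the number $r=\sqrt{1-t}$ lies in $R$ and exceeds $1/2$. Hence
\[
\Big|\sum_{j\le2k}a_jt^j\Big|\le2n^{-1/3}+2\sqrt V\sum_{j>2k}(2\rho)^j\le3\sqrt V(2\rho)^{2k}.
\]
By Bernstein's ellipse inequality, a polynomial of degree $m$ bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^m\le6^m$ on the unit disc. The same bound holds for its coefficients. For $j\le k$ we obtain
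\[
|c_j|\le3\sqrt V\,12^{2k}\rho^{2k-j}\le3\sqrt V\,4^{-k}.
\]
Thus $\|\Pi_kv\|\le\sqrt V2^{-k}$. For odd $h$, the quantity to be bounded equals $|\E[v(g)h(g)]|$, which is at most $\|\Pi_kv\|\|h\|+\|v\|\|h-\Pi_kh\|$.

(b) Apply (a) to $h=\sin$, for which $\E[gh(g)]=e^{-1/2}$. This gives
\[
\tfrac12\le\E[(Y-m_1)\sin g]\le2\E[|Y|\one_{Y\ne m_1}]\le2V/|m_2|.
\]

(c) It suffices to show that $X_j\le\Lambda$ implies both $j<Q$ and $X_{j+1}\le e^{X_j}$. Put $\theta=|m_j|+2$. For large $C_1$ we have $\theta^2\le8X_j/C_1\le k/10$. Take
\[
h(\tau)=e^{-\theta^2/2}\sinh(\theta\tau)=\sum_{i\text{ odd}}\theta^i\He_i(\tau)/i!.
\]
Then $\E[gh(g)]=\theta$, $\E|h(g)|\le1$ and $\E h(g)^4\le e^{6\theta^2}$. Also $\|h\|\le e^{\theta^2/2}$ and $\|h-\Pi_kh\|\le2^{-k}e^{2\theta^2}$, so the error in (a) is at most $3\sqrt V2^{-k}e^{k/5}\le1$. The outputs of modulus at most $|m_j|$ contribute at most $|m_j|$ to $\E[Yh(g)]$. By H\"older's inequality,
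\[
1\le\E\big[|Yh(g)|\one_{|Y|>|m_j|}\big]\le\sqrt V\;\PP(|Y|>|m_j|)^{1/4}\,e^{3\theta^2/2}.
\]
Hence $j<Q$. Since $\PP(|Y|>|m_j|)\le V/m_{j+1}^2$, we get $m_{j+1}^2\le V^3e^{6\theta^2}$. For $C_1\ge96$, it follows that $X_{j+1}\le2C_1V^3e^{48X_j/C_1}\le X_j^2e^{X_j/2}\le e^{X_j}$.
\end{proof}

\begin{thm}\label{main}
Let $Q,d\ge2$, $M\ge Cd$ and $0\le\delta\le1$, and let $\Lambda$ be as in \eqref{Lambda}. Then, with absolute constants,
\[
\Err_Q\asymp\sqrt{\frac dM}\times
\begin{cases}
(\log^{(Q-2)}\Lambda)^{1/4}&\text{if }Q\le\log^*\Lambda+1,\\[2pt]
(Q-\log^*\Lambda)^{-1}&\text{if }Q\ge\log^*\Lambda+2.
\end{cases}
\]
The lower bound holds already for $K=\R^d$. The upper bound is attained by interval quantizers with random thresholds.
\end{thm}
\begin{proof}
\emph{Lower bound.} We bound the number $\sigma$ of Lemma \ref{low} from below. We may assume that $\sigma\le\Lambda^{1/4}$, and pass to the quantizer given by that lemma. If $\Lambda<\Lambda_0$, the bound $\sigma\gtrsim1/(Q+1)$ suffices. Otherwise Lemma \ref{tower} applies, since $V\le1+4(\sigma+2)^2\le\Lambda^{2/3}$ for large $\Lambda_0$.

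Suppose that $\sigma\le1$ and $J\ge1$. Then $X_J\le C$, and Lemma \ref{tower}(c) gives $\ell\le Q-J+C$. If instead $\sigma>1$ or $J=0$, then $\sigma\gtrsim1$. In every case, Lemma \ref{low}(a) yields
\[
\sigma\gtrsim\frac1{1+(Q-\ell)_+}.
\]
This settles $Q\ge\ell+2$. For $Q\le\ell+1$ it gives $\sigma\gtrsim1$, and so $\sigma^2\gtrsim V$. Parts (b) and (c) of Lemma \ref{tower} now give $\sigma^4\gtrsim V^2\gtrsim X_2>\log^{(Q-2)}\Lambda$.

\emph{Upper bound for $Q\le\max(2,\ell+1)$.} Take $u$ from Lemma \ref{resp} with $T^2=C\Lambda$, and let $F=2u_+$. The odd part of $F$ is $u$, so $\beta\le1/n$. Put $\lambda_j=\log^{(Q-j)}\Lambda$, so that $\lambda_2\ge1$ and $\lambda_{j+1}=e^{\lambda_j}$. Round $F$ to the levels
\begin{equation}\label{levels}
m_1=0,\qquad m_j=C_2\sqrt{\lambda_j}\quad(2\le j\le Q),
\end{equation}
where $C_2\ge5$ is large enough that $m_Q\ge3T$. Since $F(rg)\le3|g|$, we have
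\begin{equation}\label{tail}
\E[(1+g^2)F(rg)\one_{F(rg)>m}]\lesssim e^{-m^2/20}\qquad(m\ge0).
\end{equation}
By \eqref{round},
\begin{equation}\label{second}
\E[Y_r^2\mid g]\le m_2F(rg)+\sum_{j=2}^{Q-1}m_{j+1}F(rg)\one_{F(rg)>m_j}.
\end{equation}
Thus $\Delta\lesssim m_2+\sum_je^{\lambda_j/2}e^{-\lambda_j}\lesssim\sqrt{\lambda_2}$, and Lemma \ref{up}(a) gives the claim. With $\max(2,\ell+1)$ levels we have $\lambda_2\le e$, so this construction also covers every $Q\le\ell+C$.

\emph{Upper bound for larger $Q$.} Now $q=\lfloor(Q-\ell)/2\rfloor$ is large. Take $u$ from Lemma \ref{resp} with $T^2=C\Lambda\log q$. Then $\beta\le1/(qn)$ and $\E[(1+g^2)(u(rg)-rg)^2]\lesssim q^{-2}$. The function
\[
F=\clip_{\log q}(u)+2(u-\log q)_+
\]
is nondecreasing, has odd part $u$, takes values in $[-\log q,3T]$ and satisfies \eqref{tail}. Put $t_j=\exp^{(j)}(\log^2q)$, and round $F$ to the $2q+\ell$ levels
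\[
\pm\log(q/i)\quad(1\le i\le q),\qquad5\sqrt{t_j}\quad(0\le j\le\ell).
\]
These cover the range of $F$. Indeed, $e^{at}\ge ae^t$ for $a,t\ge1$, and hence $t_\ell\ge\Lambda\log^2q\ge T^2$.

On the event $|u(rg)|\le\log q$, the spacing of the levels gives $|Y_r-u(rg)|\le2e^{|u(rg)|}/q\le2e^{3|g|/2}/q$. This event therefore contributes $O(q^{-2})$ to $\Delta$. On its complement $|g|>\frac23\log q$, and by \eqref{round} and \eqref{tail} the contribution is
\[
\lesssim t_0e^{-t_0/5}+\sum_{j<\ell}\sqrt{t_{j+1}}\,e^{-t_j}\lesssim q^{-2}.
\]
Lemma \ref{up}(a) completes the proof.
\end{proof}

\begin{rmk}[Comparison with the bounds of \cite{Gu}]
For $\delta=0$ the optimal error is $\asymp Q^{-1}\sqrt{d/M}$, as one expects from \cite{PV,TAH}. The bound $(\sqrt d\,Q^{-2}+1)/\sqrt M$ of \cite[Corollary 3.2]{Gu} therefore fails when $Q$ is large and $d\ge Q^4$. Its proof substitutes a variance for a standard deviation, and the quadratic rate belongs to the squared error.

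For $\delta>0$, a different choice of quantizer removes the term $Q^{-2}+\delta$ of \cite[Corollary 3.5]{Gu}. However, the rate $O(\sqrt{d/M})$ is attainable if and only if $Q\ge\log^*\Lambda-O(1)$. For bounded $Q$ this requires $\delta\lesssim(d/M)^c$ for some $c>0$.
\end{rmk}

\subsection{Sharp constants}

In this subsection $\delta\in(0,1]$ is fixed, and constants may depend on $\delta$ and on other fixed parameters. Define the complete elliptic integral
\[
\kappa=\Psi(1),\qquad\text{where}\quad\Psi(s)=\int_0^s\frac{d\zeta}{\sqrt{(1-\zeta^2)(1-(1-\delta)^4\zeta^2)}} .
\]
For $\delta=1$, when only an upper bound on the norm is known, $\kappa=\pi/2$. We first find the least amplitude that is compatible with a given bias.

\begin{lem}\label{amp}
Let $L\to\infty$.
\begin{enumerate}
\item[(a)] Every odd $u$ with $\beta\le e^{-L}$ has $\|u\|_\infty\ge(1-o(1))\sqrt{2L/\kappa}$.
\item[(b)] For fixed $\eta>0$ and $T=(1+\eta)\sqrt{2L/\kappa}$, and for large $L$, there is an odd $u$ with $\beta\le e^{-L}$, $|u-\clip_T|\le1/L$, and $u(\tau)=\tau$ on $[-1,1]$.
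\end{enumerate}
\end{lem}
\begin{proof}
Let $I=\{r^{-2}:r\in R\}$. With $s=r^{-2}$, a change of variables gives
\begin{equation}\label{laplace}
b(r)=\sqrt{2/\pi}\;sH(s),\qquad H(s)=\int_0^\infty\big(u(\sqrt{2t})-\sqrt{2t}\big)e^{-st}\,dt .
\end{equation}
The Schwarz--Christoffel map $\Psi$ sends the first quadrant onto a rectangle of width $\kappa$, or onto a half-strip if $\delta=1$. The imaginary axis goes to the left side and $I$ to the right side. Extend $\omega=\re\Psi/\kappa$ by $\omega(\bar s)=\omega(s)$. Then $\omega$ is uniformly continuous on the closed right half-plane and harmonic in its interior off $I$. It equals $0$ on the imaginary axis and $1$ on $I$. For $0<x<1$ we have $|\Psi'(x+iy)|\le\Psi'(x)$, and $\Psi'(0)=1$. Integrating horizontally from the imaginary axis gives
\begin{equation}\label{omega}
\omega(x+iy)\le\omega(x)\quad(0<x<1),\qquad\frac{\omega(s)}{\re s}\to\frac1\kappa\quad(s\to0).
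\end{equation}

(a) We may assume that $\|u\|_\infty\le\sqrt{2L/\kappa}$. Then $|H|\le L^2$ on $\re s\ge1/L$, and $|H|\le2e^{-L}$ on $I$. The map $s\mapsto1/L+(1-1/L)s$ sends $I$ into itself. The maximum principle for subharmonic functions bounded above gives
\[
|H(1/L+(1-1/L)s)|\le L^2e^{-L\omega(s)}\qquad(\re s\ge0).
\]
Hence $|H(s)|\le e^{-L(\omega(s)-o(1))}$ uniformly on compact subsets of the open half-plane.

Fix $\eta\in(0,1)$. By \eqref{omega}, we can fix $x>0$ so small that $\omega\ge(1-\eta)\eta x/\kappa$ on the circle $|s-x|=(1-\eta)x$. Let $j=\lfloor(1-\eta)^3xL/\kappa\rfloor$. Cauchy's estimate and $(1-\eta)^{-j}\le e^{j\eta/(1-\eta)}$ give
\[
\frac{x^{j+1}}{j!}|H^{(j)}(x)|\le x\exp\Big(-\frac{\eta^2(1-\eta)xL}{\kappa}+o(L)\Big)\longrightarrow0.
\]
The left side is $|\E[u(\sqrt{2Z})-\sqrt{2Z}]|$, where $Z$ has the gamma density $x^{j+1}t^je^{-xt}/j!$, as in Post--Widder inversion. Since $\E\sqrt{2Z}\sim\sqrt{2j/x}$, we obtain $\|u\|_\infty\ge(1-o(1))(1-\eta)^{3/2}\sqrt{2L/\kappa}$. Now let $\eta\to0$.

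(b) Let $G(t)=(\sqrt{2t}-T)_+$, extended by zero to $t<0$. We seek $v$ supported on $[1,\infty)$ with $|v|\le1/L$ and $|s\int(v-G)e^{-st}dt|\le e^{-L}$ for all $s\in I$. By \eqref{laplace}, $u(\tau)=\clip_T(\tau)+\sign(\tau)v(\tau^2/2)$ then has the required properties.

By weak-$*$ compactness it suffices to treat finitely many $s_i\in I$. By separation of convex sets, it then suffices to prove that every $p(t)=\sum_ia_is_ie^{-s_it}$ satisfies
\begin{equation}\label{dual}
\Big|\int_1^\infty pG\,dt\Big|\le\frac1L\int_1^\infty|p|\,dt+e^{-L}\|a\|_1 .
\end{equation}
Consider the rational function $\hat p(z)=\sum_ia_is_ie^{-s_i}/(s_i-z)$. For $\re z<1$ it equals $\int_1^\infty p(t)e^{z(t-1)}dt$, so it is bounded by $\int_1^\infty|p|$ on the imaginary axis. The region $\Omega=\{z:\re z>0,\ \omega(z)<1/(1+\eta)\}$ has positive distance from $I$, so $|\hat p|\le C\|a\|_1$ on its closure. The maximum principle gives
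\[
|\hat p(z)|\le Ae^{(1+\eta)L\omega(z)}\quad(z\in\Omega),\qquad A:=\int_1^\infty|p|\,dt+Ce^{-L}\|a\|_1.
\]
Fix $x\in(0,1)$ with $\omega(x)<\min\{1/(1+\eta),\,(1+\eta/2)x/\kappa\}$. By \eqref{omega}, the line $\re z=x$ lies in $\Omega$.

The function $G$ is $1$-Lipschitz and vanishes for $t\le T^2/2$. Thus $G(t)e^{-x(t-1)}$ and its derivative have $L^2(\R)$ norms $O(e^{-xT^2/2})$, and its Fourier transform has $L^1$ norm $O(e^{-xT^2/2})$. Parseval's identity yields
\[
\Big|\int_1^\infty pG\,dt\Big|\le Ce^{-xT^2/2}\sup_y|\hat p(x+iy)|\le CA\exp\Big(-\frac{(1+\eta)\eta xL}{2\kappa}\Big).
\]
This implies \eqref{dual} for large $L$.
\end{proof}

\begin{thm}\label{sharp}
Fix $\delta\in(0,1]$ and $Q\ge2$, and let $d\to\infty$ and $M/d\to\infty$. Then
\[
\Err_2^2\sim\sqrt{\frac8{\pi\kappa}}\;\frac dM\sqrt{\log\frac Md},\qquad\qquad
\Err_Q^2\sim\sqrt{\frac8\pi}\;\frac dM\sqrt{\log^{(Q-1)}\frac Md}\quad(Q\ge3).
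\]
Among quantizers with two opposite levels $\pm m$, the optimal squared error is asymptotic to $\kappa^{-1}(d/M)\log(M/d)$.
\end{thm}
\begin{proof}
Put $\lambda=\kappa^{-1}\log n$ if $Q=2$, and $\lambda=\log^{(Q-2)}\Lambda\sim\log^{(Q-1)}n$ if $Q\ge3$. The first two claims say that $n\Err_Q^2\sim2\sqrt\lambda\,\E|g|$. Let $\eta>0$ be small and fixed; it tends to zero at the end.

\emph{Upper bounds.} For $Q\ge3$, use the quantizer \eqref{levels} with $m_2$ changed to $2(1+\eta)\sqrt\lambda$. By Lemma \ref{resp}, $F(rg)\le(2+o(1))g_+$. The first term of \eqref{second} therefore has mean at most $(1+o(1))m_2\E|g|$. The term $j=2$ vanishes unless $g>(1+\eta/2)\sqrt\lambda$, while $m_3=C_2e^{\lambda/2}$. So it has mean $o(1)$, even with the weight $1+g^2$. By \eqref{tail}, the same is true of the later terms. Now apply Lemma \ref{up}(b).

For $Q=2$, take $u$ from Lemma \ref{amp}(b) with $L=\frac12\log n$, and put $m=T+1/L\sim(1+\eta)\sqrt\lambda$. Rounding $2u_+$ to $\{0,2m\}$ gives $\E Y_r^2=2m\,\E|u(rg)|\le2m(\E|g|+1/L)$ and $\Delta=O(m)$. Rounding $u$ to $\{-m,m\}$ gives $Y_r^2=m^2$. Lemma \ref{up}(b) applies in both cases.

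\emph{Lower bounds.} We may assume that $\sigma\le\log n$ and pass to the quantizer of Lemma \ref{low}. Put $A=|m_2-m_1|/2$. We claim that
\begin{equation}\label{gap}
A\ge(1-o(1))\sqrt\lambda .
\end{equation}
For $Q=2$ this follows from $\|u\|_\infty\le A$, Lemma \ref{low}(c) and Lemma \ref{amp}(a). For opposite levels we have $\|\by\|_2=A\sqrt M$, so $\sigma+2\ge A$. This proves the last assertion of the theorem.

For the other assertions we may assume that $\sigma^2\le2\sqrt\lambda$, and we need \eqref{gap} only under this assumption. Then $V=O(\sqrt\lambda)$ and Lemma \ref{tower} applies. We have $m_1^2\le V$ and $|m_2|\le4V$. For $Q\ge3$, part (c) of that lemma gives $X_3>e^\lambda$, and so $m_3^2\gtrsim e^\lambda$. Consequently
\begin{equation}\label{rare}
\E\big[|Y|\one_{Y\notin\{m_1,m_2\}}\big]\le V/|m_3|=O(\sqrt\lambda\,e^{-\lambda/2}).
\end{equation}
For $Q=2$ this expectation is zero.

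To prove \eqref{gap} for $Q\ge3$, suppose that $A\le A':=(1-\eta)\sqrt\lambda$. Let $h$ be the odd function that is $0$ on $[0,A'+1]$, $1$ on $[A'+2,\infty)$, and linear in between. Subtracting $(m_1+m_2)/2$ from $Y$ and using \eqref{rare}, we get
\[
\E[Yh(g)]\le A'\E|h(g)|+O(\sqrt\lambda\,e^{-\lambda/2}).
\]
On the other hand, $\E[gh(g)]\ge A'\E|h(g)|+\PP(|g|>A'+2)$. Since $\Lambda\ge e^\lambda$, Lemma \ref{tower}(a) now gives $\PP(|g|>A'+2)=O(\sqrt\lambda\,e^{-\lambda/2})$. This is false for large $\lambda$, which proves \eqref{gap}.

Since $m_1=O(\lambda^{1/4})$, it follows that $|m_2|\sim2A$ for every $Q\ge2$. Let $p=\PP(Y=m_2)$. Lemma \ref{tower}(a) with $h(\tau)=\clip_1(\tau/\eta)$, together with \eqref{rare}, gives
\[
\E|g|-\eta-o(1)\le\E[(Y-m_1)h(g)]\le2Ap+o(1).
\]
In particular $Mp\to\infty$, so $\|\by\|_2^2\ge(1-o(1))Mpm_2^2$ with probability tending to one. By Lemma \ref{low}(b) and \eqref{gap},
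\[
(\sigma+2)^2\ge(1-o(1))\,pm_2^2\ge(1-o(1))\,2\sqrt\lambda\,(\E|g|-\eta).\qedhere
\]
\end{proof}

\begin{rmk}[Deterministic quantizers]
The formulas for $\Err_Q$ in Theorems \ref{main} and \ref{sharp} remain true for deterministic quantizers whose cells are finite unions of intervals. Indeed, each quantizer constructed for $\Err_Q$ has the level $0$, and $\PP(f(\tau,\xi)\ne0)=O(|\tau|)$ as $\tau\to0$. Output $0$ for $|\tau|\notin[\tau_0,1/\tau_0]$. Cut the rest of the line into short intervals, and divide each one among the levels in proportion to their average probabilities on it.

The functions $r^{-j-1}\tau^je^{-\tau^2/2r^2}$, $0<r\le1$, are equicontinuous on $|\tau|\ge\tau_0$. So, taking $\tau_0$ and then the mesh small, we change the moments $\E[Y_r^ig^j]$ with $i\le2$ and $j\le4$ arbitrarily little, uniformly in $r$. Lemma \ref{up} depends only on these moments and on the levels.
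\end{rmk}

\subsection{Robustness to the measurement distribution}\label{robust}

The improvement over \cite{TR} does not require Gaussian rows. Suppose that the rows of $\bPhi$ are independent copies of a symmetric isotropic vector $\ba$ with sub-Gaussian norm at most $S$. In this subsection, constants may depend on $S$.

We use two results from \cite{V}. Write $\Gamma(U)=\E\sup_{\bh\in U}|\langle\boldsymbol\gamma,\bh\rangle|$. The matrix deviation inequality states that $\E\sup_{\bh\in U}\big|\|\bPhi\bh\|_2-\sqrt M\|\bh\|_2\big|\lesssim\Gamma(U)$. Talagrand's comparison inequality states that $\E\sup_{\bh\in U}|\langle\boldsymbol w,\bh\rangle|\lesssim\|\boldsymbol w\|_{\psi_2}\Gamma(U)$ for a sub-Gaussian vector $\boldsymbol w$.

\begin{prop}
Suppose that $M\ge Cd$ and $\log^{(Q-1)}n\ge1$. There is a $Q$-level quantizer, depending only on $Q$, $n$ and $S$, such that for every closed convex $K$ and every $\bx\in K$ with $\|\bx\|_2\le1$ and $d(K,\bx)\le d$, with high probability
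\[
\|\bx'-\bx\|_2\lesssim\sqrt{d/M}\,\big(\log^{(Q-1)}(M/d)\big)^{1/4}.
\]
For $Q=2$ one can take $f(\tau,\xi)=2T\one_{\tau>T\xi}$ with $T=C\sqrt{\log(M/d)}$.
\end{prop}
\begin{proof}
Use the levels \eqref{levels} with $\log n$ in place of $\Lambda$ and with $C_2$ large. Round $F=2(\clip_T)_+$, where $2T=m_Q$. Let $\tau=\langle\ba,\bx\rangle$ and $y=f(\tau,\xi)$. By symmetry $\E[y\ba]=\E[\clip_T(\tau)\ba]$, and by isotropy
\[
\|\E[y\ba]-\bx\|_2\le\big(\E(|\tau|-T)_+^2\big)^{1/2}\lesssim n^{-1/2}.
\]
Let $U=U(K,\bx)$, so that $\Gamma(U)\le2\sqrt d$. Apply the matrix deviation inequality to $U$ and $\bx\pm U$, and polarize. With probability at least $0.995$, we have $\|\bPhi\bh\|_2^2\ge M\|\bh\|_2^2/2$ on the tangent cone and $|\langle\bPhi\bx,\bPhi\bh\rangle/M-\langle\bx,\bh\rangle|\lesssim n^{-1/2}$ on $U$. On this event, \eqref{opt} gives
\[
\|\bx'-\bx\|_2\lesssim n^{-1/2}+\sum_{j\ge2}m_jZ_j,\qquad Z_j=\sup_{\bh\in U}\Big|\frac1M\sum_i\one_{y_i=m_j}\langle\ba_i,\bh\rangle-\E[\one_{y=m_j}\langle\ba,\bh\rangle]\Big|.
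\]

Fix $j$. Let $\pi(\ba)=\PP(y=m_j\mid\ba)$, $\rho_j=(\E\pi^2)^{1/2}$ and $\tilde\pi=\min(1,\pi+\rho_j)$. We may assume that $\rho_j>0$. Then $\rho_j\le\E\tilde\pi\le(\E\tilde\pi^2)^{1/2}\le2\rho_j$. After symmetrization, the contraction principle lets us replace $\one_{y_i=m_j}$ by a larger indicator with conditional mean $\tilde\pi(\ba_i)$.

Given these indicators, the selected rows are independent, with density $\tilde\pi/\E\tilde\pi$ relative to the law of $\ba$. This density has $L^2$ norm at most $2$, so by Cauchy--Schwarz the selected rows have sub-Gaussian norm $\lesssim1$. Their expected number is at most $2M\rho_j$. Talagrand's inequality, applied to their sum with random signs, gives $\E Z_j\lesssim\sqrt{\rho_j/n}$.

Finally, $\rho_2\le2/m_2$, and $\rho_{j+1}\le\PP(\tau>m_j/2)^{1/2}\lesssim e^{-2\lambda_j}$ for $j\ge2$. Thus $\sum_jm_j\sqrt{\rho_j}\lesssim\sqrt{m_2}$, and Markov's inequality completes the proof.
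\end{proof}

\section{Conclusion}

For Gaussian measurements and memoryless quantizers with $Q$ outputs, we have determined how far quantizer design can reduce the worst-case error of the Lasso. A known signal norm permits the error $Q^{-1}\sqrt{d/M}$, and no smaller order. With any fixed uncertainty in the norm, the rate $\sqrt{d/M}$ requires $\log^*(M/d)-O(1)$ levels. With a fixed number of levels, the loss is the fourth root of an iterated logarithm, and each further level adds one iteration. For one bit, the outputs $\{0,2T\}$ with a one-sided uniform dither attain the optimal order, while no dither does so with the outputs $\pm T$.

\end{document}
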